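# Infinite-Horizon Offline Policy Optimization with Superfluous Features: A Tight Curse of Dimensionality and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman completeness can be destroyed by adding a feature. We determine what this costs in discounted offline policy optimization. We assume that the span of the $d$ features contains an unknown Bellman-complete subspace of dimension $k$, and that the feature covariance matrix has smallest eigenvalue at least $q/d$. We impose no further condition on distribution shift. With $A$ actions and discount factor $\gamma$, an $\varepsilon$-optimal policy can be learned from

$$
\frac{\operatorname{poly}\big(\frac dq,\frac1{1-\gamma}\big)}{\varepsilon^2}\ \max_{0\le j\le\min\{k,d-k\}}\left(\frac{C\,d\gamma^2}{q(1-\gamma)^2}\min\Big\{1,\frac Aj\Big\}\right)^{j}
$$

samples. For small $\varepsilon$ we prove a lower bound of the same form. In the hard regime, the worst case over $k$ is $\varepsilon^{-2}\big(1+\frac{\min\{A,d\}\gamma^2}{q(1-\gamma)^2}\big)^{\Theta(d)}$ up to polynomial factors. Thus the number of actions enters the exponent, and optimization can be exponentially harder than evaluation. We also give an efficient variant of fitted Q-iteration that attains the rate $\varepsilon^{-2}$.

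## 1 Introduction

An offline reinforcement learning algorithm must choose a policy from recorded transitions. When the state space is large, value functions are commonly represented as linear combinations of $d$ features. Realizability of the value function and a well-conditioned feature covariance matrix do not make this problem tractable [2, 19, 21]. Chen, Scherrer and Bartlett [6] located the difficulty in the regime $d\gamma^2>1$. There they proved an $\exp(\Omega(d\gamma^2))/\varepsilon^2$ lower bound for policy evaluation. Their upper bound requires low distribution shift, which excludes the hard instances. This leaves open when learning is possible inside the hard regime, and at what cost.

The usual remedy is to assume that the span of the features is closed under the Bellman operator. This property is not monotone [11]: a designer who has found good features may lose every guarantee by including one more. We therefore assume only that the span *contains* a closed subspace. Our goal is a near-optimal policy, so the operator in question is nonlinear.

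Let $k$ be the dimension of the unknown subspace, let $A$ be the number of actions, and let $q/d$ bound the smallest eigenvalue of the covariance matrix from below. Put

$$
\beta\triangleq\frac{d\gamma^2}{q(1-\gamma)^2},\qquad \kappa\triangleq\min\{k,d-k\},\qquad \Gamma_\kappa(x)\triangleq\max_{0\le j\le\kappa}\Big(x\min\Big\{1,\frac Aj\Big\}\Big)^{j},
$$

where $j$ is an integer and the term $j=0$ equals $1$.

**Lower Bound.** For $\beta$ above a constant and small $\varepsilon$, every algorithm needs $\Omega(\Gamma_{\kappa'}(c\beta)/\varepsilon^2)$ samples, where $\kappa'=\min\{\kappa-4,\lfloor d/768\rfloor\}\ge1$. The chain in [6] divides the $d$ coordinates among $L$ levels, and each level amplifies errors by $\gamma\sqrt{d/L}$. We show that the maximum over actions lets $\Omega(A)$ levels share the same coordinates without destroying completeness of the hidden subspace.

**Upper Bound.** Up to polynomial factors, $\Gamma_\kappa(C\beta)/\varepsilon^2$ samples suffice for every $\varepsilon\le1$. The bound is polynomial if the hidden subspace has bounded dimension or bounded codimension. For $q=1$, $\gamma\le1/2$, $A\gamma^2\le1$ and large $d\gamma^2$, the two bounds identify the curse of dimensionality as $\exp(\Theta(Ad\gamma^2))$. The main tool is a geometric lemma: each substantial amplification of the error uses up a new, nearly orthogonal direction. We also give an efficient algorithm with sample complexity $(C\beta)^{k+1}/\varepsilon^2$, up to polynomial factors.

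**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 prove the lower and upper bounds. Section 6 lists what remains open.

## 2 Related Work

Guarantees under completeness of a known class are well established; see [5, 10, 11]. Without completeness, realizability is insufficient even under concentrability [9]. Positive results assume stronger coverage [20], a bound on the degree of incompleteness [22], or invertibility of the least-squares temporal difference (LSTD) matrix [1, 14]. We assume none of these. For example, the two-state instance of [2] with zero rewards contains the complete subspace $\{0\}$, and its LSTD matrix is singular.

Several papers try to find a complete class from data. Lee et al. [12] select from a known nested sequence and observe that concentrability does not suffice without nesting. Chang et al. [4] learn complete features for evaluation, using an auxiliary class that represents Bellman backups. Zhou [23] recovers a complete set of coordinates under structural assumptions on the dynamics. In our setting the subspace is arbitrary, and the backups of functions outside it are unrestricted.

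The closest papers are [6, 7, 19]. Our hard instance uses the amplification by averaging of [6, 19]. Dann et al. [7] obtain $\varepsilon^{-2}$ rates with constants exponential in the rank for agnostic policy search in low-rank MDPs. Their lower bound, like ours, uses a slowly moving chain. Their upper bound extrapolates a linear recurrence for each fixed policy, which is not available for the optimality operator.

Our Lemma 3 was motivated by Carleman's resolvent inequality for Hilbert–Schmidt operators [8], and plays a similar role for nonlinear maps. The norm in Section 4.1 is in the spirit of Barron [3]. Algorithm 2 is related to Bellman error basis functions [13].

## 3 Preliminaries

We write $x_+=\max\{x,0\}$. The symbols $C$ and $C_0$ denote universal constants.

**Infinite-Horizon Reinforcement Learning.** An MDP has a standard Borel state space, at most $A$ actions in each state, rewards in $[-1,1]$, and discount factor $\gamma\in(0,1)$. Let $H\triangleq1/(1-\gamma)$. For a bounded function $f$ on state-action pairs, define

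$$
V_f(s)\triangleq\max_a f(s,a),\qquad \mathcal Tf(s,a)\triangleq\mathbb E\big[r+\gamma V_f(\bar s)\mid s,a\big],
$$

where $r$ is the reward and $\bar s$ is the next state. The operator $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le H$. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the optimum at every state. The greedy policy of $f$ is $2H\|f-Q^*\|_\infty$-optimal [15].

**Linear Function Approximation.** The learner knows a feature map $\phi(s,a)\in\mathbb R^d$. Let $\mathcal F\triangleq\{\phi^\top\theta:\theta\in\mathbb R^d\}$.

**Assumption 1.** There is a $k$-dimensional subspace $U\subseteq\mathcal F$ with $\mathcal TU\subseteq U$.

The learner knows neither $U$ nor $k$, and $U$ need not be spanned by coordinates of $\phi$. Value iteration from zero stays in $U$, so $Q^*\in U$. Assumption 1 implies every condition that follows from completeness and survives the addition of features. Our lower bound therefore applies to all such conditions.

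**Offline Reinforcement Learning.** The data are $N$ independent transitions $(s_i,a_i,r_i,\bar s_i)$ with $(s_i,a_i)\sim\mu$. Let $\Lambda\triangleq\mathbb E_\mu[\phi\phi^\top]$.

**Assumption 2.** We have $\|\phi(s,a)\|_2\le1$ for all $(s,a)$, and $\Lambda\succeq(q/d)I$ for some $q\in(0,1]$.

Put $D\triangleq d/q$, so that $\beta=D\gamma^2H^2$. Writing $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, we have

$$
\|f\|_\infty\le\|\theta\|_2\le\sqrt D\,\|f\|_\mu\qquad\text{for } f=\phi^\top\theta. \tag{1}
$$

## 4 Lower Bound

**Theorem 1.** Let $A\ge2$ and $c=2^{-24}$. Let $L$ be an integer with

$$
1\le L\le\min\{\kappa-4,\ d/768\}\qquad\text{and}\qquad c\beta\min\{1,A/L\}\ge1 .
$$

There is $\varepsilon_0>0$, depending on $d,q,\gamma,A,L$, such that the following holds for every $\varepsilon\le\varepsilon_0$. There are two MDPs with the same features and the same $\mu$ that satisfy Assumptions 1 and 2 with $\Lambda=(q/d)I$. Any algorithm that returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ in both needs

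$$
N\ge\frac1{25\varepsilon^2}\Big(c\beta\min\Big\{1,\frac AL\Big\}\Big)^{L}\ln\frac1{4\delta}.
$$

**Remark 1 (Range of $\varepsilon$).** The theorem bounds the coefficient of $\varepsilon^{-2}$, and our $\varepsilon_0$ is very small. Some restriction is necessary. By the error propagation argument of [19], fitted Q-iteration stopped after $t$ steps has error $O(H\gamma^t)$ with $\operatorname{poly}(D,H)(2D)^t$ samples. For fixed $d$, $q$ and $\gamma$ in the hard regime, this gives sample complexity of order $\varepsilon^{-\ln(2D)/\ln(1/\gamma)}$. Early stopping is useful at coarse accuracy, but this exponent of $1/\varepsilon$ exceeds $2$ and grows like $H\ln D$.

### 4.1 Sharing One State among Many Levels

Let $u=(u_0,\dots,u_{L+1})\in\mathbb R^{L+2}$. A *type* is a vector $y\in\mathbb R^{L+2}$ with $\|y\|_1\le1$. A *menu* $Y$ is a nonempty list of at most $A$ types. For a finite signed measure $\nu$ on menus, write

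$$
\nu[u]\triangleq\int\max_{y\in Y}y^\top u\ d\nu(Y).
$$

Let $\|F\|_{\rm var}$ be the infimum of the total variation norm of $\nu$ over all $\nu$ of total mass zero with $\nu[\cdot]=F$.

Consider a maximum of at most $A$ linear forms whose coefficient vectors have $\ell_1$ norm at most $r$. Its variation norm is at most $2r$: place mass $r$ on the rescaled menu and mass $-r$ on the menu $\{0\}$. The same bound holds for averages of such maxima.

**Lemma 1.** Let $I\subseteq\{1,\dots,L\}$ satisfy $2|I|+1\le A$. Let $\varphi$ be a smooth function on $\mathbb R^I$ supported in $[-2,2]^I$. Define $F(u)=u_0\varphi(u_I/u_0)$ for $u_0>0$, and $F(u)=0$ otherwise. Then

$$
\|F\|_{\rm var}\le12\int|\psi|,\qquad\text{where }\ \psi\triangleq\Big(\sum_{l\in I}\partial_l\Big)\Big(\prod_{l\in I}\partial_l\Big)\varphi .
$$

*Proof.* Since $(\min_l(v_l-\xi_l))_+=\int_0^\infty\mathbb 1\{\xi\le v-s\mathbf 1\}\,ds$, we have

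$$
\int\psi(\xi)\big(\min_l(v_l-\xi_l)\big)_+d\xi=\int_0^\infty\sum_l\partial_l\varphi(v-s\mathbf 1)\,ds=\varphi(v).
$$

For $\xi\in[-2,2]^I$, let $M_\xi(u)=\max_{l\in I}\max\{\xi_lu_0-u_l,\,-2u_0-u_l\}$. If $u_0>0$, this equals $\max_l(\xi_lu_0-u_l)$. If $u_0\le0$, it does not depend on $\xi$. Because $\int\psi=0$, in both cases

$$
F(u)=\int\psi(\xi)\big[\max\{0,M_\xi(u)\}-M_\xi(u)\big]\,d\xi .
$$

Each of the two maxima has variation norm at most $6$. ∎

Given positive scales $x_1,\dots,x_{L+1}$, put $\Delta_l\triangleq x_lu_l$ for $1\le l\le L+1$, and write $\Delta=Xu$. The next lemma encodes many signals in two maxima whose difference is $O(\|\Delta\|_2)$, independently of the number of signals.

**Lemma 2.** Let $G\ge2$, and let $I\subseteq\{1,\dots,L\}$ be an interval with $|I|=1$ or $|I|\le A/8$. There are functions $F_l$, $l\in I$, of finite variation norm with the following properties.

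1. The definition of $F_l$ involves no scale other than $x_1,\dots,x_l$.
2. If $u_0=\|u\|_\infty=1$ and $\Delta_j\ge G^{j-1}$ for $1\le j\le l$, then $F_l(u)\ge G^{l-1}$.
3. For every $\eta>0$ there are random functions $h^0$ and $h^\sigma$, $\sigma\in\{\pm1\}^I$. Each is a maximum of at most $A/2$ linear forms with bounded coefficients, and

$$
|h^\sigma(u)-h^0(u)|\le8\|\Delta\|_2\ \text{ for all }u,\qquad\Big\|\mathbb E[h^\sigma-h^0]-\sum_{l\in I}\sigma_lF_l\Big\|_{\rm var}\le\eta .
$$

*Proof.* If $I=\{l\}$, take $F_l=\Delta_l$, $h^0=0$ and $h^\sigma=\sigma_l\Delta_l$.

Otherwise let $T=3|I|$, so that $T+1\le A/2$. List linear forms $\lambda_1,\dots,\lambda_T$ as follows. First list the $2|I|$ forms $2u_0\pm u_l$, $l\in I$. Then list the forms $\Delta_l/G^{l-1}$ in increasing order of $l\in I$, and let $t(l)$ be the position of the form with index $l$.

Let $\Xi$ be a smooth distribution function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

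$$
F_l(u)=G^{l-1}u_0\prod_{t\le t(l)}\Xi\big(\lambda_t(u)/u_0\big)\quad\text{for }u_0>0,
$$

and $F_l(u)=0$ otherwise. Properties 1 and 2 are immediate, and Lemma 1 shows that $\|F_l\|_{\rm var}$ is finite.

Draw $\xi_1,\dots,\xi_T$ independently from $\Xi$. Put $\ell_t=\xi_tu_0-\lambda_t(u)$ and $\ell_{T+1}=0$. For a large number $B$, define

$$
h^\sigma(u)=\max_{t\le T+1}\big(B^{T+1-t}\ell_t+S_tu_0\big),\qquad S_t=\sum_{l:\,t(l)<t}\sigma_lG^{l-1}.
$$

Define $h^0$ in the same way with all $S_t=0$.

*The pointwise bound.* Let $M=\max\{|u_0|,\|u_I\|_\infty\}$; we may assume $M>0$. All $|\ell_t|$ and $|S_tu_0|$ are at most $C'M$, with $C'$ independent of $u,B,\xi,\sigma$. Take $B>24C'$. If $\ell_t\ge M/8$ for some $t\le T$, then no index after $t$ attains either maximum.

Suppose first that $\|u_I\|_\infty\ge2u_0$, which includes the case $u_0\le0$. For some $t\le2|I|$,

$$
\ell_t=\|u_I\|_\infty-(2-\xi_t)u_0\ge M/4 .
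$$

Since $S_t=0$ for all $t\le2|I|$, we get $h^\sigma(u)=h^0(u)$.

Suppose instead that $\|u_I\|_\infty<2u_0$. Let $j$ be the first element of $I$ with $\Delta_j<G^{j-1}u_0/4$, so that $\ell_{t(j)}\ge u_0/4\ge M/8$. If there is no such element, put $j=\max I+1$. In either case,

$$
|h^\sigma(u)-h^0(u)|\le u_0\sum_{l\in I,\ l<j}G^{l-1}.
$$

The right side is zero if $j=\min I$. Otherwise it is at most $2G^{j-2}u_0\le8\Delta_{j-1}$.

*The mean.* By homogeneity, set $u_0=1$ and write $v=u_I$. The difference $h^\sigma-h^0$ is a function $P_B(\ell)$ of $\ell\in\mathbb R^T$, bounded by $\max_t|S_t|$. We have

$$
\mathbb E[h^\sigma-h^0]=\int P_B(\ell)\prod_{t\le T}\Xi'\big(\ell_t+\lambda_t(1,v)\big)\,d\ell .
$$

This function of $v$ is smooth, and by the first case above it is supported in $[-2,2]^I$.

As $B\to\infty$, for almost every $\ell$, the value $P_B(\ell)$ tends to $S_t$, where $t$ is the first index with $\ell_t>0$, or $T+1$ if there is none. The expectation of this limit is $\sum_l\sigma_lF_l$. Derivatives in $v$ fall only on the smooth factor, which vanishes outside a fixed bounded set of $\ell$ when $v\in[-2,2]^I$. Dominated convergence therefore gives uniform convergence of every derivative. Applying Lemma 1 to the difference proves property 3 for large $B$. ∎

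### 4.2 Proof of Theorem 1

We construct two MDPs, indexed by $w\in\{0,1\}$.

**Parameters.** Let $b=\min\{L,\max\{1,\lfloor A/8\rfloor\}\}$, so that $b\ge\min\{A,L\}/16$. Let $n$ be the largest power of two not exceeding $db/(6L)$. Then $n>db/(12L)\ge64b$. Put

$$
\alpha=\frac1{64}\sqrt{\frac nq},\qquad G=\frac{\gamma\alpha}{1-\gamma^2},\qquad\omega=5\varepsilon G^{-L}.
$$

Using $1-\gamma^2\le2(1-\gamma)$, we obtain

$$
G^2\ge2^{-22}\beta\min\{1,A/L\}\ge4. \tag{2}
$$

Split $\{1,\dots,L\}$ into $\lceil L/b\rceil$ intervals of size at most $b$, called *blocks*, and apply Lemma 2 to each. Add the block $\{0\}$, with $F_0=h^0=h^\sigma=0$. There are at most $3L/b$ blocks.

Set $x_1=1$ and $\nu_0=\nu_1=0$. For $l=1,\dots,L$ in turn, choose $x_{l+1}$ so large that

$$
(1-\gamma)\,x_{l+1}\,\nu_{l+1}[u]=\alpha F_l(u) \tag{3}
$$

for some signed measure $\nu_{l+1}$ of mass zero and total variation at most $1/(3L)$. Property 1 of Lemma 2 allows this recursive choice.

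**The data distribution.** There are $d$ states called *anchors*, each with one action. Their features are $\sqrt q\,e_1,\dots,\sqrt q\,e_d$, and $\mu$ is uniform on them. Thus $\Lambda=(q/d)I$. The anchors are of three kinds.

- There are $2(L+2)$ *core anchors* $g_l^\pm$, $0\le l\le L+1$.
- Each block $I$ has $n$ *amplifiers*. On them, fix mutually orthogonal zero-sum sign vectors $\sigma_l$, $l\in I$, taken from a Hadamard matrix. For an amplifier $i$, write $\sigma(i)=(\sigma_l(i))_{l\in I}$.
- The remaining anchors are padding.

Each of the first two kinds uses at most $d/2$ anchors. For $f\in\mathcal F$, let $\bar u$ be the mean of $f$ over the core anchors, and put

$$
u_l=\frac{f(g_l^+)-f(g_l^-)}2,\qquad z_{l+1}=\frac1n\sum_i\sigma_l(i)f(i).
$$

The last sum runs over the amplifiers of the block containing $l$, for $0\le l\le L$.

**Correction measures.** For each block $I$ and each amplifier $i$ of $I$, choose signed measures of mass zero with

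$$
\nu'_I[u]=2\alpha\,\mathbb Eh^0(u),\qquad\nu''_i[u]=2\alpha\Big(\mathbb E[h^{\sigma(i)}-h^0](u)-\sum_{l\in I}\sigma_l(i)F_l(u)\Big).
$$

For the block $\{0\}$ we take both to be zero. By choosing $\eta$ small in Lemma 2, we make each $\nu''_i$ have total variation at most $1/(3d)$. Fix a probability measure $\nu$ on menus with

$$
\nu\ge\sum_l|\nu_l|+\sum_i|\nu''_i|+\zeta\sum_I|\nu'_I|\qquad\text{for some }\zeta>0.
$$

None of these objects depends on $\varepsilon$. We take $\varepsilon_0$ so small that $\omega\le\min\{1,\zeta\}/2$ and all vectors used as types below have $\ell_1$ norm at most $1$.

**The other states.** We specify a feature vector by expressing $f(s,a)$ linearly in the values of $f$ at the anchors.

Every menu $Y$ is a state. Its actions are the types $y\in Y$, with $f(Y,y)=\bar u+y^\top u$.

For each amplifier $i$ of a block $I$ and each realization of the random functions, there is a *relay state*. To define it, let

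$$
J_0=2\alpha h^0,\qquad J_1=2\alpha h^{\sigma(i)}+2\gamma\sum_{l\in I}\sigma_l(i)\Delta_{l+1}.
$$

With $r_0=\frac12\sqrt{n/q}$, Lemma 2 gives

$$
|J_1(u)-J_0(u)|\le(16\alpha+2\sqrt b)\|\Delta\|_2\le r_0\|Xu\|_2 .
$$

Each $J_w$ is the support function of the convex hull $K_w$ of at most $A/2$ points. The inequality says that each hull lies in the sum of the other and $\{X^\top p:\|p\|_2\le r_0\}$. So for each generating point of either hull there is a pair $(y,p)$ with

$$
y\in K_0,\qquad y+X^\top p\in K_1,\qquad\|p\|_2\le r_0,
$$

in which that point is the member belonging to its hull. We take the pair with least $\|p\|_2$. These at most $A$ pairs are the actions of the relay state, and they satisfy

$$
\max_{(y,p)}\,(y+wX^\top p)^\top u=J_w(u)\qquad(w=0,1). \tag{4}
$$

The value of $f$ at the action $(y,p)$ is defined to be $\bar u+\omega y^\top u+p^\top z$.

Finally, a state $s_0$ has two actions of the same form. Action $0$ is $(\frac12x_{L+1}e_{L+1},\,0)$ and action $1$ is $(0,\,e_{L+1})$.

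Each of these feature vectors has squared norm at most

$$
q\Big(\frac1{2(L+2)}+\frac12+\frac{r_0^2}n\Big)\le\frac23+\frac14<1 .
$$

Hence Assumption 2 holds.

**Rewards and transitions.** Every state-action pair other than an amplifier receives a type:

- $g_l^\pm$ has type $\pm e_l$, and padding anchors have type $0$;
- the action $y$ of a menu has type $y$;
- in MDP $w$, an action $(y,p)$ has type $\omega(y+wX^\top p)$.

A pair of type $y$ earns $(1-\gamma^2)(y_0+y_1)$. With probability $\gamma$ it moves to the menu $\{y\}$. Otherwise it moves to a menu drawn from $\nu+\sum_ly_l\nu_l$.

An amplifier $i$ of block $I$ moves with probability $1/2$ to its random relay state. Otherwise it moves to a menu drawn from $\nu-\omega\nu'_I-w\omega\nu''_i$. All these measures are probability measures. If $I=\{0\}$, the reward of $i$ is $\pm1$ with mean $w\omega(1-\gamma^2)\sigma_0(i)$. Other amplifiers earn zero.

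**Completeness.** Let $U_w^{\max}=\{f\in\mathcal F:z=w\omega Xu\}$. It has dimension $d-L-1$. Each of its elements has value $\bar u+y^\top u$ at every non-anchor pair of type $y$.

Take $f\in U_w^{\max}$. At any pair of type $y$, we have $\mathcal Tf=\bar u^++y^\top u^+$, where

$$
\bar u^+=\gamma\bar u+\gamma(1-\gamma)\nu[u],\qquad u_l^+=(1-\gamma^2)\mathbb 1\{l\le1\}+\gamma^2u_l+\gamma(1-\gamma)\nu_l[u]. \tag{5}
$$

By (3), for $0\le l\le L$,

$$
x_{l+1}u_{l+1}^+=(1-\gamma^2)\mathbb 1\{l=0\}+\gamma^2\Delta_{l+1}+\gamma\alpha F_l(u). \tag{6}
$$

By (4), $V_f=\bar u+\omega J_w(u)$ at a relay state. The expected value of $V_f$ after an amplifier $i$ of block $I$ is therefore

$$
\bar u+\frac{\nu[u]}2+\frac\omega2\big(\mathbb EJ_w(u)-\nu'_I[u]-w\nu''_i[u]\big)=\bar u+\frac{\nu[u]}2+w\omega\sum_{l\in I}\sigma_l(i)\big(\gamma\Delta_{l+1}+\alpha F_l(u)\big).
$$

Multiplying by $\gamma$, adding the reward and using (6) gives

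$$
\mathcal Tf(i)=t+w\omega\sum_{l\in I}\sigma_l(i)\,x_{l+1}u^+_{l+1},\qquad t=\gamma\Big(\bar u+\frac{\nu[u]}2\Big). \tag{7}
$$

Let $f^+\in\mathcal F$ agree with $\mathcal Tf$ on the anchors. By (5) and (7), its coordinates are $\bar u^+$, $u^+$ and $z^+=w\omega Xu^+$. Hence $f^+\in U_w^{\max}$, and so $f^+=\mathcal Tf$ at the non-anchor pairs as well.

Moreover, $f^+$ is a fixed linear function of $(\bar u^+,u^+,t)$. Thus $\mathcal T$ maps $U_w^{\max}$ into a subspace $U_w^{\min}\subseteq U_w^{\max}$ of dimension at most $L+4$. Every subspace between the two is complete. Since $L+4\le k\le d-L-1$, Assumption 1 holds.

**The optimal values.** For $f=Q^*$ we have $u^+=u$. By (5), $u_0=u_1=1$ and $|u_l|\le\|u\|_\infty/3$ for $l\ge2$. Hence $\|u\|_\infty=1$. By (6), $\Delta_1=1$ and $\Delta_{l+1}=GF_l(u)$ for $l\ge1$. Property 2 of Lemma 2 and induction give $\Delta_{L+1}\ge G^L$. Therefore

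$$
Q^*(s_0,1)-Q^*(s_0,0)=\big(w-\tfrac12\big)\,\omega\,\Delta_{L+1}
$$

has absolute value at least $5\varepsilon/2$. An $\varepsilon$-optimal policy plays action $w$ at $s_0$ with probability at least $3/5$, so it reveals $w$.

**The information in the data.** The data distributions differ only at amplifiers. In the block $\{0\}$ only the reward differs, and the $\chi^2$-divergence of MDP $1$ from MDP $0$ is at most $\omega^2$. In other blocks only the transition differs. Its $\chi^2$-divergence is also at most $\omega^2$, because $|\nu''_i|\le\nu$, $\nu-\omega\nu'_I\ge\nu/2$, and the menu is used with probability $1/2$.

The Kullback–Leibler divergence between the two datasets is thus at most $N\omega^2$. By the Bretagnolle–Huber inequality [17, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-N\omega^2}$. Hence $N\ge\omega^{-2}\ln\frac1{4\delta}$, and (2) completes the proof. ∎

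## 5 Upper Bound

Let $\|f\|_N^2\triangleq\frac1N\sum_if(s_i,a_i)^2$. Let $\hat{\mathcal T}f\in\mathcal F$ be the least-squares fit to the targets $r_i+\gamma V_f(\bar s_i)$. With $C_0$ the constant from Lemma 4 below, put

$$
R\triangleq4H\sqrt D,\qquad\tau\triangleq C_0R\sqrt{\frac{d+\ln(4/\delta)}N}.
$$

Iterating $\hat{\mathcal T}$ can diverge. Our first algorithm looks for a subspace on which $\hat{\mathcal T}$ behaves like a Bellman operator.

> **Algorithm 1 (Certified Subspace).** Call a pair $(W,h)$, with $W\subseteq\mathcal F$ a subspace and $h\in W$, *certified* if every $v\in W$ with $\|v\|_N\le2H$ has some $v^+\in W$ such that
> $$\|\hat{\mathcal T}v-v^+\|_N\le\tau\qquad\text{and}\qquad\|v^+-h\|_\infty\le\gamma\|v-h\|_\infty .$$
> Choose a certified pair with $\dim W$ as large as possible. Return the greedy policy of $h$.

**Theorem 2.** Under Assumptions 1 and 2, for $\varepsilon,\delta\in(0,1]$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ whenever

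$$
N\ge\frac{CH^6D^3\big(d+\ln(4/\delta)\big)}{\varepsilon^2}\,\Gamma_\kappa(1024\beta).
$$

**Remark 2 (Tightness).** For $x\ge1$ we have $\Gamma_{\kappa-4}(x)\ge\Gamma_\kappa(x)/x^4$. If $5\le\kappa\le d/768$ and $c\beta\ge1$, Theorems 1 and 2 therefore place the coefficient of $\varepsilon^{-2}$ between $\Gamma_\kappa(c\beta)$ and $\Gamma_\kappa(1024\beta)$, up to factors polynomial in $D$ and $H$.

**Remark 3 (Sample complexity).** Fix $\delta=1/8$, and suppose that $d$ and $\beta$ exceed universal constants. For small $\varepsilon$, the sample complexity in the worst case over $k$ is

$$
\frac1{\varepsilon^2}\left(1+\frac{\min\{A,d\}\,\gamma^2}{q(1-\gamma)^2}\right)^{\Theta(d)}
$$

up to factors polynomial in $D$ and $H$. To see this, put $y=\beta\min\{A,d\}/d$. Since $(d/j)^j\le\binom dj$, we have $\Gamma_\kappa(1024\beta)\le(1+1024y)^d$. Conversely, apply Theorem 1 with $k=\lfloor d/2\rfloor$ and $L=\lfloor d\min\{cy/e,1/768\}\rfloor$. The base there is at least $\max\{e,cy\}$, which gives $\exp(\Omega(d\ln(1+y)))$.

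**Remark 4 (Optimization versus evaluation).** Suppose that $U$ is complete for the evaluation operator of a given policy. The proof below applies with $A=1$, because the maximum over actions becomes a single linear functional of norm no larger than a point evaluation. In that case $\Gamma_\kappa(x)\le e^{x/e}$. Now take $q=1$, $A=d$, and $d\gamma^2$ equal to a large constant. Evaluation needs only $\operatorname{poly}(d)/\varepsilon^2$ samples, whereas optimization needs $2^{\Omega(d)}/\varepsilon^2$ for small $\varepsilon$.

Algorithm 1 searches over all subspaces. The next algorithm builds one subspace, admitting a new direction only when it is needed for progress. Let $\|\cdot\|_\circ$ be a norm on $\mathcal F$ with $\|f\|_\infty\le\|f\|_\circ\le\chi\|f\|_\infty$.

> **Algorithm 2 (Gated Fitted Q-Iteration).** Start with $W=\{0\}$, $f=0$ and $\rho=H$. While $\rho>\varepsilon/(2H)$:
>
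> 1. Compute $g=\hat{\mathcal T}f$ and a point $g'\in W$ nearest to $g$ in $\|\cdot\|_\circ$.
> 2. If $\|g-g'\|_\circ\le\rho/(4H)$, set $f\gets g'$. Otherwise set $f\gets g$ and $W\gets W+\operatorname{span}\{g\}$.
> 3. Set $\rho\gets(1-\frac1{2H})\rho$.
>
> Return the greedy policy of $f$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $D\gamma^2\ge1$. For $\varepsilon,\delta\in(0,1]$, Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ whenever

$$
N\ge\frac{CH^4D^3\big(d+\ln(4/\delta)\big)}{\varepsilon^2}\,(2738\chi^2\beta)^{k+1}.
$$

**Remark 5 (Computation).** There are $O(H\ln(2H/\varepsilon))$ iterations. With $\|\cdot\|_\circ=\|\cdot\|_\infty$, we have $\chi=1$, and the projection is a linear program over the feature vectors. The bound is then tight in the sense of Remark 2 when $A\ge k$ and $k\le d/768$. With $\|\phi^\top\theta\|_\circ=\|\theta\|_2$, we may take $\chi^2=D$ by (1). Every step is then a least-squares problem, and the running time does not depend on the number of states.

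### 5.1 Proof of Theorem 2

**Lemma 3.** Let $\mathcal K=-\mathcal K$ be a compact convex subset of a Euclidean space whose span has dimension at most $\kappa$. Let $x\in\mathcal K$, let $p$ be a seminorm, and let $\eta>0$. Suppose that for every $t\in[0,1]$ and $v\in x+t\mathcal K$, there is $v'\in x+\gamma t\mathcal K$ with

$$
\|v'\|\le p(v)+\eta .
$$

Then there are unit vectors $e_1,\dots,e_m$, with $0\le m\le\kappa$, whose Gram matrix is at most $2I$ and which satisfy

$$
\|x\|\le2\eta\prod_{j=1}^m16H\,p(e_j).
$$

*Proof.* If $\|x\|\le2\eta$, take $m=0$. Otherwise let $y(t)$ be the least norm of a point of $x+t\mathcal K$. This function is continuous and nonincreasing, with $y(0)=\|x\|$ and $y(1)=0$.

Set $y_1=2\eta$. As long as $y_j<\|x\|$, choose $t_j$ with $y(t_j)=y_j$. Let $y_je_j$ be the point of least norm in $x+t_j\mathcal K$, and set

$$
y_{j+1}=8H\,y(\gamma t_j).
$$

Then $y_{j+1}\ge8y_j$, and the $t_j$ decrease.

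We show that the $e_j$ are nearly orthogonal. Let $h_i=\max_{v\in\mathcal K}\langle e_i,v\rangle$. The point of least norm minimizes $\langle e_i,\cdot\rangle$ on $x+t_i\mathcal K$. Hence $y_i=\langle e_i,x\rangle-t_ih_i$, and

$$
y(\gamma t_i)\ge\langle e_i,x\rangle-\gamma t_ih_i=y_i+t_ih_i/H .
$$

For $j>i$, the point $y_je_j$ lies in $x+t_i\mathcal K$, so

$$
0\le y_j\langle e_i,e_j\rangle\le y_i+2t_ih_i\le2H\,y(\gamma t_i)=y_{i+1}/4 .
$$

Thus $0\le\langle e_i,e_j\rangle\le\frac14\,8^{-(j-i-1)}$. The off-diagonal entries in each row of the Gram matrix sum to at most $4/7$, so its eigenvalues lie in $[3/7,11/7]$. The $e_j$ are therefore linearly independent. They lie in the span of $\mathcal K$, so the process stops after $m\le\kappa$ vectors, with $\|x\|\le y_{m+1}$.

Finally, the hypothesis gives $y(\gamma t_j)\le y_jp(e_j)+\eta$. Since $\eta\le y_j/2\le y(\gamma t_j)/2$, we get $y_{j+1}\le16Hp(e_j)\,y_j$. Multiplying these inequalities proves the lemma. ∎

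**Lemma 4.** There is a universal constant $C_0$ such that, if $N\ge8D\ln(2d/\delta)$, then with probability at least $1-\delta$,

$$
\|f\|_\infty\le\sqrt{2D}\,\|f\|_N\qquad\text{for all }f\in\mathcal F, \tag{8}
$$

$$
\|\hat{\mathcal T}u-\mathcal Tu\|_N\le\tau\qquad\text{for all }u\in U\text{ with }\|u\|_\infty\le R. \tag{9}
$$

*Proof.* The matrices $\Lambda^{-1/2}\phi(s_i,a_i)\phi(s_i,a_i)^\top\Lambda^{-1/2}$ are independent and positive semidefinite, with mean $I$ and norm at most $D$. By the matrix Chernoff bound [16], their average has an eigenvalue below $1/2$ with probability at most $de^{-N/(8D)}\le\delta/2$. Together with (1), this gives (8).

Condition on the pairs $(s_i,a_i)$, and let $\xi_i(u)=r_i+\gamma V_u(\bar s_i)-\mathcal Tu(s_i,a_i)$. Since $\mathcal Tu\in\mathcal F$,

$$
\|\hat{\mathcal T}u-\mathcal Tu\|_N=\sup_{g\in\mathcal F,\ \|g\|_N\le1}Z(u,g),\qquad Z(u,g)=\frac1N\sum_i\xi_i(u)\,g(s_i,a_i).
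$$

The $\xi_i(u)$ are independent and centered. They satisfy $|\xi_i(u)|\le4R$ and $|\xi_i(u)-\xi_i(u')|\le2\|u-u'\|_\infty$. By Hoeffding's lemma, $Z$ has sub-Gaussian increments for the metric $C(\|u-u'\|_\infty+R\|g-g'\|_N)/\sqrt N$.

Dudley's inequality [18, Theorem 8.1.6] states that, with probability at least $1-2e^{-s^2}$, the oscillation of such a process is at most a constant times the sum of its entropy integral and $s$ times its diameter. Our index set has diameter $O(R/\sqrt N)$ in a normed space of dimension at most $2d$. Its entropy integral is therefore $O(R\sqrt{d/N})$. Taking $s^2=\ln(4/\delta)$ and using $Z(0,0)=0$ proves (9). ∎

*Proof of Theorem 2.* We work on the event of Lemma 4 and give $\mathcal F$ the Euclidean norm $\|\cdot\|_N$. Least squares is an orthogonal projection, so

$$
\|\hat{\mathcal T}f-\hat{\mathcal T}g\|_N\le p(f-g),\qquad p(f)\triangleq\gamma\Big(\frac1N\sum_i\max_af(\bar s_i,a)^2\Big)^{1/2}. \tag{10}
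$$

By (8) and (9), the pair $(U,Q^*)$ is certified, with $v^+=\mathcal Tv$. The chosen pair $(W,h)$ therefore has $\dim W\ge k$.

*The subspace $W$ nearly contains $Q^*$.* Let $\Pi$ be the orthogonal projection onto $W^\perp$. Put

$$
x=\Pi Q^*,\qquad\mathcal K=\{\Pi u:u\in U,\ \|u\|_\infty\le H\}.
$$

Then $x\in\mathcal K$, and the span of $\mathcal K$ has dimension at most $\min\{k,d-\dim W\}\le\kappa$.

Any $v\in x+t\mathcal K$ equals $\Pi u$ for some $u\in U$ with $\|u-Q^*\|_\infty\le tH$. The function $w=u-v$ lies in $W$, and $\|w\|_N\le\|u\|_N\le2H$. Let $w^+\in W$ be supplied by the certificate. By (9) and (10),

$$
\|\Pi\mathcal Tu\|_N\le\|\mathcal Tu-w^+\|_N\le\tau+\|\hat{\mathcal T}u-\hat{\mathcal T}w\|_N+\tau\le p(v)+2\tau. \tag{11}
$$

Completeness and contraction give $\Pi\mathcal Tu\in x+\gamma t\mathcal K$. So Lemma 3 applies with $\eta=2\tau$ and yields $e_1,\dots,e_m$.

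By (8), evaluation at any $(s,a)$ is a linear functional of norm at most $\sqrt{2D}$. Hence $e_j(s,a)^2\le2D$. The bound on the Gram matrix also gives $\sum_je_j(s,a)^2\le4D$. It follows that

$$
\sum_{j=1}^mp(e_j)^2\le4D\gamma^2\min\{m,A\}.
$$

Write $\Gamma=\Gamma_\kappa(1024\beta)$. The inequality of arithmetic and geometric means gives $\prod_j(16Hp(e_j))^2\le\Gamma$. Therefore $\|x\|_N\le4\tau\sqrt\Gamma$.

*The function $h$ is close to $Q^*$.* Apply (11) with $u=Q^*$, so that $w=Q^*-x$. The certificate and (8) give

$$
\begin{aligned}
\|Q^*-h\|_\infty&\le\|Q^*-w^+\|_\infty+\gamma\|w-h\|_\infty\\
&\le\sqrt{2D}\,\big(p(x)+2\tau+\|x\|_N\big)+\gamma\|Q^*-h\|_\infty .
\end{aligned}
$$

Since $p(x)\le\sqrt{2D}\|x\|_N$, we obtain $\|Q^*-h\|_\infty\le20HD\tau\sqrt\Gamma$. For the stated $N$, this is at most $\varepsilon/(2H)$. ∎

### 5.2 Proof of Theorem 3

We work on the event of Lemma 4 and write $\|\cdot\|$ for $\|\cdot\|_\infty$. Let $e(f)=\min_{u\in U}\|f-u\|$, which is a seminorm. Put

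$$
K=\gamma\sqrt{2D}\ge1,\qquad E_j=(37\chi HK)^j\sqrt{2D}\,\tau .
$$

Since $(37\chi HK)^2=2738\chi^2\beta$, the sample size ensures $E_{k+1}\le\varepsilon/(2H\sqrt D)$. Inside the loop we therefore have

$$
E_{k+1}<\rho/\sqrt D. \tag{12}
$$

Suppose that $\|f-Q^*\|\le\rho\le H$, and let $g=\hat{\mathcal T}f$. A point $u\in U$ nearest to $f$ has $\|u\|\le3H\le R$. By (8)–(10), $\|g-\mathcal Tu\|\le Ke(f)+E_0$. Consequently,

$$
e(g)\le Ke(f)+E_0,\qquad\|g-Q^*\|\le\gamma\rho+2Ke(f)+E_0. \tag{13}
$$

We show that the algorithm maintains the following invariants, where $j=\dim W$.

- (a) We have $j\le k$, $f\in W$ and $\|f-Q^*\|\le\rho$.
- (b) There are $\rho_j\ge\rho$ and $g_j\in W$ with $\|g_j-Q^*\|\le\rho_j$ and $e(g_j)\le E_j$, such that $e(v)\le E_j\|v\|/\rho_j$ for all $v\in W$.

They hold initially with $g_0=0$ and $\rho_0=H$. If they hold before an iteration, then

$$
e(f)\le e(g_j)+e(f-g_j)\le3E_j .
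$$

By (12) and (13), $e(g)\le4KE_j$ and

$$
\|g-Q^*\|\le\gamma\rho+7KE_j\le\gamma\rho+\frac\rho{4H}.
$$

In either branch, the new iterate is within $\gamma\rho+\rho/(2H)=(1-\frac1{2H})\rho$ of $Q^*$. If $W$ is unchanged, both invariants persist.

Suppose that $g$ is added, and keep writing $W$, $f$, $\rho$ for the old values. The distance from $g$ to $W$ exceeds $\rho/(4\chi H)$. An element of the enlarged space has the form $v=v'+t(g-f)$ with $v'\in W$, so $|t|\le4\chi H\|v\|/\rho$. Since $\|g-f\|\le2\rho$, we also have $\|v'\|\le9\chi H\|v\|$. Therefore

$$
e(v)\le e(v')+|t|\big(e(g)+e(f)\big)\le(9+28K)\,\chi HE_j\frac{\|v\|}\rho\le E_{j+1}\frac{\|v\|}\rho .
$$

So (b) holds with $g_{j+1}=g$ and $\rho_{j+1}=\rho$.

If $j=k$, the enlarged space would contain a nonzero $v$ orthogonal to $U$ in $L_2(\mu)$. By (1), $e(v)\ge\|v\|_\mu\ge\|v\|/\sqrt D$. With the last display, this contradicts (12). Hence $j+1\le k$, and (a) holds.

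At termination, $\|f-Q^*\|\le\varepsilon/(2H)$, so the greedy policy is $\varepsilon$-optimal. ∎

## 6 Conclusion

When the features contain a Bellman-complete subspace, feature coverage alone permits offline policy optimization at the rate $\varepsilon^{-2}$, even in the hard regime. The cost is governed by $d\gamma^2$, the horizon, the number of actions, and the smaller of the dimension and codimension of the subspace.

Two questions remain. Our lower bound concerns very small $\varepsilon$, and the sample complexity at moderate accuracy is not determined. We also do not know whether an efficient algorithm can match Theorem 2 when there are few actions or few superfluous features.
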